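# The Price of Jitter: Exact Complexity of Semi-Asynchronous Path-Integrated Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The SYNTHESIS algorithm of Liu, Zhang and Liu builds each gradient estimate by correcting a stale one. For a non-convex sum of $N$ smooth functions and delays at most $\Delta$, its known complexity is $O(N+\sqrt N(\Delta+1)\epsilon^{-2})$. We ask which feature of the delays actually determines the cost, and find that it is the family tree recording which estimate corrects which. For every i.i.d. delay law with mean at least $\Delta/2$, we determine the complexity of optimally tuned SYNTHESIS up to absolute constants. For log-concave laws with standard deviation $\sigma$ and $\Delta<N$, the coefficient of $\epsilon^{-2}$ is
$$\Theta\Big(\sqrt N+\Delta+\min\big\{N^{3/5}\sigma^{2/5},\ N^{2/3},\ \sqrt{N(\Delta+1)}\big\}\Big).$$
Thus a constant delay of $\sqrt N$ is free, but *shortening* a random half of these delays by one slot raises the exponent of $N$ from $1/2$ to $3/5$. We also determine the worst case over all delay sequences, for both full-vector and single-coordinate writes. Finally, we show that averaging the last two stored estimates removes the penalty for jitter.

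## 1. Introduction

Path-integrated estimators such as SARAH [2], SPIDER [3] and SpiderBoost [4] track a gradient by summing sampled gradient differences along the optimization path. They find an $\epsilon$-stationary point of an $N$-term sum with $O(N+\sqrt N\epsilon^{-2})$ stochastic first-order oracle (SFO) calls. Their recursion is sequential, since each estimate corrects the previous one. SYNTHESIS [1] parallelizes it by letting a worker correct whichever estimate it held when its job began.

A delay then has two effects. It makes the query point stale, as in any asynchronous method. It also selects the *parent* of the new estimate, whose sampling errors are all inherited. The estimates therefore form a tree.

With a constant delay, the tree consists of parallel chains whose errors average out. With fluctuating delays, some estimates are read twice and others are never read. Lineages die out, and the survivors share their errors. A bound in terms of the maximum delay cannot distinguish these situations. This leads to our question: **how does the family tree of the estimates determine the complexity of the method?**

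Our contributions are as follows.

- We give matching upper and lower bounds for each i.i.d. delay law with mean at least $\Delta/2$ (Theorem 1). The lower bound covers every constant step-size, epoch length and batch size.
- We evaluate the resulting formula for log-concave laws (Theorem 2). The exponents $3/5$ and $2/3$ appear, and the complexity is not monotone in the delays.
- We settle the worst case (Theorem 3). The coefficient $\sqrt N(\Delta+1)$ of [1] becomes $\Theta(\sqrt{N(\Delta+1)})$. For single-coordinate writes in dimension $d$, the coefficient $\sqrt N(\Delta+1)d$ becomes $\Theta(\sqrt{N(\Delta+d)}+d)$.
- We propose TWIN (**tw**o-anchor **in**tegration), in which each estimate has two parents. It attains the coefficient $O(\sqrt N+\Delta)$ for every law in Theorem 1 (Theorem 4).

**Table 1.** Coefficient of $\epsilon^{-2}$ for full-vector writes and $\Delta=\lfloor\sqrt N\rfloor$.

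| Delays | SYNTHESIS, bound in [1] | SYNTHESIS, this paper | TWIN |
|---|---|---|---|
| Always $\Delta$ | $O(N)$ | $\Theta(N^{1/2})$ | $O(N^{1/2})$ |
| $\Delta-1$ or $\Delta$, by a fair coin | $O(N)$ | $\Theta(N^{3/5})$ | $O(N^{1/2})$ |
| Uniform on $\{0,\dots,\Delta\}$ | $O(N)$ | $\Theta(N^{2/3})$ | $O(N^{1/2})$ |
| Worst case | $O(N)$ | $\Theta(N^{3/4})$ | not analyzed |

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat SYNTHESIS and TWIN, and Section 6 concludes. The appendices contain all remaining proofs.

## 2. Related Work and Preliminaries

**• Asynchronous Variance Reduction:** Non-convex SVRG has coefficient $O(N^{2/3})$ [5], and asynchronous versions are analyzed in [6]. Freya PAGE [7] optimizes wall-clock time by collecting each batch asynchronously at fixed query points.

The closest recent work is by Jiang, Yu and Li [8], who obtain the coefficient $O(\sqrt N+\Delta)$ under arbitrary bounded delays. Their estimator is different: a server issues one task for each pair of consecutive iterates and adds the responses to a single accumulator. No family tree arises there. Our results determine when the recursion of [1] matches their bound, and show that it can be polynomially slower under every tuning. For that recursion, we know of no earlier improvement on [1] and no lower bound depending on the delay law.

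**• Random Genealogies:** With i.i.d. delays, our tree is the seed-bank genealogy of Kaj, Krone and Lascoux [9] with one individual per time step, also known as the Hammond–Sheffield urn [10]. We borrow from this literature the comparison of two ancestral lines with two independent renewal processes [10, 11, 12]. TWIN is inspired by ancestor weights in two-parent populations [13]. Its analysis uses two walks in a common environment, as is standard for random averaging processes [14]. Our contribution is the two-sided link between these objects and oracle complexity.

**• Notation:** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write $f_S=|S|^{-1}\sum_{i\in S}f_i$.

## 3. System Model, Problem Formulation and Basic Assumptions

We consider $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$, with $N\ge2$.

**Assumption 1 (Initial Gap).** $f(x_0)-\inf f\le F$.

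**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Bounded Delay).** Update $k$ has delay $\tau(k)\le\Delta$. Its *lag* $\ell_k=\tau(k)+1$ lies in $\{1,\dots,D\}$, where $D=\Delta+1\le N$. The *schedule*, meaning the collection of all lags, is independent of the algorithm's random choices.

Each epoch has its own sequence $(\ell_k)_{k\ge1}$ and uses an initial segment of it. We call a schedule **i.i.d.** if all lags are independent with a common law **of mean at least $D/2$**. This includes the first three rows of Table 1.

The iterates follow
$$x_{k+1}=x_k-\eta\,\Pi_kv_k .$$
For *full writes*, $\Pi_k=I$ and we set $\omega=1$. For *coordinate writes*, $\Pi_k$ projects onto an independent uniformly chosen coordinate and we set $\omega=d$. The effective step-size is $h=\eta/\omega$.

A tuning consists of $\eta>0$, an epoch length $q$, a batch size $b\le N$ and a horizon $K$. The output is $x_\zeta$, with $\zeta$ uniform on $\{0,\dots,K-1\}$. Let $\mathcal E$ be the supremum of $\mathbb E\|\nabla f(x_\zeta)\|^2$ over instances satisfying Assumptions 1 and 2.

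The complexity $\mathcal C(\epsilon)$ is the least number of component gradient evaluations among tunings with $\mathcal E\le\epsilon^2$. The tuning may depend on $\epsilon$ and on the delay law. Throughout, $\epsilon^2\le c_0LF$ for a sufficiently small absolute constant $c_0$. A method has **rate** $R$ if
$$\mathcal C(\epsilon)\asymp N+R\,LF/\epsilon^2 .$$

Two comments relate this model to [1]. First, batches are drawn from all $N$ components, as in its shared-memory algorithm and in its convergence analysis. Second, [1] also assumes Lipschitz losses. Our upper bounds do not need this. Our hard instances are multiples of $\|x\|^2/2$, and they become Lipschitz if this function is replaced by a Huber function that agrees with it on a ball containing all iterates reachable in $K$ steps.

## 4. SYNTHESIS: One Anchor

### 4.1 Algorithm Description

We restart indices at each epoch. An epoch begins with $\hat x_0=x_0$ and $v_0=\nabla f(x_0)$, at cost $N$. For $1\le k<q$, draw a fresh uniform $b$-subset $S_k$ and set
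$$\pi(k)=\max\{k-\ell_k,0\},\qquad \hat x_k=x_{\pi(k)+1},$$
$$v_k=v_{\pi(k)}+\nabla f_{S_k}(\hat x_k)-\nabla f_{S_k}(\hat x_{\pi(k)}),\tag{1}$$
at cost $2b$. This is Eq. (1) of [1]. The truncation at $0$ reflects the cancellation of unfinished jobs between epochs.

We call $(\hat x_{\pi(k)},v_{\pi(k)})$ the *anchor* of update $k$. Any schedule can be realized by $D$ threads that read and overwrite one shared anchor.

The map $\pi$ defines a tree rooted at $0$. Write $j\preceq k$ if $k$ is a descendant of $j$, allowing $k=j$. Define
$$\alpha_{jk}=\mathbf 1\{j\preceq k\},\qquad T_j(t)=\sum_{k<t}\alpha_{jk}.$$
If $\xi_j$ is the centered sampling error of the correction made at update $j$, then
$$e_k:=v_k-\nabla f(\hat x_k)=\sum_{j=1}^k\alpha_{jk}\xi_j.\tag{2}$$

### 4.2 Complexity Analysis for I.I.D. Delays

Let $\Lambda_m$ be a sum of $m$ independent lags, with $\Lambda_0=0$. Let $u_n=\sum_{m\ge0}\mathbb P(\Lambda_m=n)$ be the renewal sequence, and set
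$$U_n=\sum_{k<n}u_k,\qquad G_n=\sum_{k<n}u_k^2,\qquad W(n)=\frac{U_n}{G_n}.$$

**Theorem 1 (Exact Complexity).** *For every i.i.d. schedule, SYNTHESIS with full writes has rate*
$$R=\min_{D\le q\le N}\Big\{\frac{ND}{q}+\sqrt{N\,W(q)}\Big\}.\tag{3}$$

**Theorem 2 (The Price of Jitter).** *Suppose also that the lag law is log-concave, with standard deviation $\sigma$. Then, for $q\ge D$,*
$$W(q)\asymp\min\big\{q/D,\ 1+\sigma\sqrt{q/D},\ D\big\},\tag{4}$$
*and*
$$R\asymp\sqrt N+D+\min\big\{N^{3/5}\sigma^{2/5},\ N^{2/3},\ \sqrt{ND}\big\}.\tag{5}$$
*Without log-concavity, both statements hold with $\lesssim$ in place of $\asymp$.*

Here log-concave means that the mass function $p$ is supported on an interval and satisfies $p(n)^2\ge p(n-1)p(n+1)$. Theorem 2 is proved in Appendix D.

**Remark 1.** i) Intuitively, $W(q)$ counts how many of $D$ consecutive estimates share an ancestor $q$ steps back. A surviving family grows by about one member per generation, spreads diffusively, and cannot exceed the population. These limits give the three terms in (4).

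ii) For large $D$, the rate $\sqrt N$ requires $\sigma\lesssim N^{-1/4}$. A one-slot slip with probability much larger than $N^{-1/2}$ already destroys it.

iii) For uniform delays and $N^{1/3}\le D\le N^{2/3}$, path integration has the same exponent $2/3$ as the SVRG bound.

Theorem 1 rests on three lemmas, proved in Appendices A–C. The first describes the tree.

**Lemma 1 (Family Sizes).** *For an i.i.d. schedule, $D\le m\le n$ and $j\ge1$:*

1. *Any $D$ consecutive terms of $(u_k)$ sum to at most $4$, and $n/D\le U_n\le4n/D$.*
2. *$1\le W(n)\le D$ and $W(m)/8\le W(n)\le4(n/m)W(m)$.*
3. *The expected number of ordered pairs $(k,l)$ of descendants of $j$ in $[j,j+n)$ with $|k-l|<D$ is at most $64(n/D)W(n)$.*
4. *$\mathbb E[T_j(j+2n)^2]\ge(n/D)^2W(n)$.*

The second lemma bounds errors after summing them over the blocks $B_t=[tD,(t+1)D)$. This captures cancellation between lineages, which a bound on each $\mathbb E\|e_k\|^2$ misses.

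**Lemma 2 (Convergence).** *Let $q$ and $K$ be multiples of $D$, and let $1\le w\le D$. Assume one of the following:*

- *(A) The schedule is arbitrary and $w=D$.*
- *(B) The lags are independent (possibly deterministic), and for $1\le j<q$,*
$$\mathbb E\sum_{k<q}\alpha_{jk}\lesssim\frac qD,\qquad \mathbb E\sum_{t<q/D}\Big(\sum_{k\in B_t}\alpha_{jk}\Big)^2\lesssim\frac{wq}{D}.\tag{6}$$

*There is an absolute constant $c\in(0,1)$ such that $\mathcal E\le12F/(hK)$ whenever*
$$hL\Big(D+\omega+\sqrt{q(w+\omega)/b}\Big)\le c.\tag{7}$$

The third lemma provides the hard instances. Set $H(t)=\sum_{2D<j<t}T_j(t)^2$.

**Lemma 3 (Lower Bounds).** *Let the schedule be i.i.d., or deterministic with all lags at least $D/2$. For any tuning, put $n=\min\{q,K\}$.*

- *(a) $\mathcal E\gtrsim\min\{LF,\ F/(hK)\}$.*
- *(b) $\mathcal E\gtrsim(LF/K)\big(\min\{D,n\}+\min\{\omega,K\}\big)$.*
- *(c) Suppose that $n\ge32D$, $hnL\ge1$, $b\le N/2$, and $\mathbb EH(t)\gtrsim wt^3/D^2$ for $n/2\le t\le n$. Then*
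$$\mathcal E\gtrsim\frac F{hK}\cdot\frac{h^2L^2nw(1+\omega/D)}{b}.$$

*Proof of Theorem 1.* We keep $w$ and $\omega$ general in the first two steps, for later use.

*Step 1) Upper bound on the cost.* Let $q\le N$ be a multiple of $D$ for which Lemma 2 applies. Take $b=\lceil N/q\rceil$ and choose $h$ to give equality in (7). Round $12F/(h\epsilon^2)$ up to a multiple $K$ of $D$. Since $F/(h\epsilon^2)\ge D$, rounding costs only a constant factor. The SFO count is $N+O(KN/q)$, so
$$\mathcal C(\epsilon)\lesssim N+\frac{LF}{\epsilon^2}\Big[\frac{N(D+\omega)}q+\sqrt{N(w+\omega)}\Big].\tag{8}$$

*Step 2) Lower bound on the cost.* Consider any tuning with $\mathcal E\le\epsilon^2$. Its cost is at least $N$ and at least $K\max\{b,N/n\}$. Write the cost as $\widehat R\,LF/\epsilon^2$.

Since $c_0$ is small, Lemma 3(a,b) gives $\epsilon^2\gtrsim F/(hK)$ and $\epsilon^2\gtrsim LF(\min\{D,n\}+\omega)/K$. If $n<32D$, $hnL<1$ or $b>N/2$, these inequalities imply
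$$\widehat R\gtrsim N+\omega.\tag{9}$$

Otherwise, let $w$ satisfy the hypothesis of (c). The geometric mean of the bounds from (a) and (c) gives $\epsilon^2\gtrsim(LF/K)\sqrt{nw(1+\omega/D)/b}$. Using $\max\{b,N/n\}\ge\sqrt{bN/n}$, we obtain
$$\widehat R\gtrsim\omega+D+\frac{ND}n+\sqrt{Nw(1+\omega/D)}.\tag{10}$$

*Step 3) Inserting the family sizes.* Parts 1 and 3 of Lemma 1 give (6) with $w=W(q)$. Round a minimizer of (3) down to a multiple of $D$. By part 2, the objective increases by at most a constant factor. Thus (8) gives the upper bound.

For the lower bound, (9) suffices when it applies, because $R\le2N$. Otherwise $n\ge32D$. Let $n/2\le t\le n$. Part 4 at scale $\lfloor t/4\rfloor$, together with part 2, gives
$$\mathbb E[T_j(t)^2]\gtrsim(t/D)^2W(n)\qquad\text{for }2D<j\le t/2.$$
There are at least $t/4$ such indices, so (10) holds with $w=W(n)$. If $n\le N$, this gives $\widehat R\gtrsim R$ directly. If $n>N$, part 2 gives $\widehat R\gtrsim D+\sqrt{NW(N)}\ge R$. ∎

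The lower bound reflects an actual instability of the iterates, as the next result shows. Its proof is in Appendix C.

**Proposition 1 (Divergence).** *Consider an i.i.d. schedule and $q\ge32D$. For a sufficiently large absolute constant $C$, suppose that either*

1. *$b\le N/2$ and $h^2L^2qW(q)/b\ge C$, or*
2. *all lags are at least $D/2$ and $hLD\ge C$.*

*Then there is a quadratic instance with strongly convex $f$ on which $\mathbb E\|\nabla f(x)\|^2$ grows geometrically along the epoch endpoints.*

### 4.3 Other Schedules and Coordinate Writes

Call a deterministic schedule *private* if all lags are at least $D/2$ and each non-root update has at most one child. This describes workers of comparable speed that each keep their own anchor, as in the worker code of [1].

**Theorem 3 (Worst-Case and Private Schedules).** *SYNTHESIS satisfies the following.*

1. *If one tuning must work for all schedules, the rate is $\sqrt{N(D+\omega)}+\omega$ for both kinds of writes.*
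2. *For every private schedule with full writes, the rate is $\sqrt N+D$.*
3. *For an i.i.d. schedule with coordinate writes, the coefficient of $LF/\epsilon^2$ lies between $\Omega(R+d)$ and $O(R+\sqrt{Nd}+d)$, with $R$ as in (3).*

**Remark 2.** In part 1, delay and dimension add under a square root, whereas they multiply in [1]. Part 2 shows that workers who never read each other's estimates can be polynomially faster than workers who read the latest shared one.

*Proof.* Whenever (9) applies, it implies the claimed lower bounds. We may therefore use (10), with $t\ge16D$.

*Part 1.* For the upper bound, use (8) with condition (A) and $q=D\lfloor N/D\rfloor$. For the lower bound, put $m=\lceil D/2\rceil$ and $\ell_k=m+(k\bmod m)$. Every multiple $j$ of $m$ is then an ancestor of all $k\ge j+m$. There are $\gtrsim t/D$ such indices in $(2D,t/2]$, each with $T_j(t)\ge t/4$. Hence (10) holds with $w=D$.

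*Part 2.* The descendants of any $j\ge1$ form a path with at most two points per block. So (6) holds with $w=1$, and (8) with the same $q$ gives the upper bound. Conversely, each $k\in[t/2,t)$ has at least $t/(4D)$ ancestors above $2D$. Thus $\sum_{2D<j<t}T_j(t)\gtrsim t^2/D$, and Cauchy–Schwarz gives $H(t)\gtrsim t^3/D^2$.

*Part 3.* The lower bound follows as in Theorem 1. For the upper bound, use (8) with the rounded minimizer of (3) if $d\le D$. If $d>D$, use $q=D\lfloor N/D\rfloor$ and $W(q)\le d$. ∎

## 5. TWIN: Two Anchors

### 5.1 Algorithm Description

TWIN keeps the last two anchors in shared memory. A thread reads both, corrects both with the same batch, and averages the results. With $\pi'(k)=\max\{\pi(k)-1,0\}$, it replaces (1) by
$$v_k=\nabla f_{S_k}(\hat x_k)+\tfrac12\big[v_{\pi(k)}-\nabla f_{S_k}(\hat x_{\pi(k)})\big]+\tfrac12\big[v_{\pi'(k)}-\nabla f_{S_k}(\hat x_{\pi'(k)})\big].$$
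An inner update costs $3b$ evaluations. Everything else is unchanged.

Now $e_k=\xi_k+\frac12(e_{\pi(k)}+e_{\pi'(k)})$. Start a walk at $k$ that repeatedly moves to one of the two parents, chosen by a fair coin. Then (2) holds with $\alpha_{jk}$ equal to the probability, given the schedule, that this walk visits $j$. Appendix B proves Lemma 2(B) for these weights as well.

### 5.2 Convergence Performance Analysis

**Theorem 4 (Two Anchors Suffice).** *For every i.i.d. schedule, TWIN satisfies*
$$\mathcal C(\epsilon)\lesssim N+\big(\sqrt{N\omega}+D+\omega\big)LF/\epsilon^2 .$$
*The tuning depends on the delay law only through $D$.*

**Remark 3.** The second anchor can save a polynomial factor, because the averaging is repeated in every generation. For full writes, the resulting order equals that of [8], without a server that assigns consecutive path segments to workers.

*Proof.* By (8) with $q=D\lfloor N/D\rfloor$, it suffices to prove (6) with $w=1$. Put i.i.d. lags on all of $\mathbb Z$ and translate $j$ to $0$.

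*Step 1) One walk.* A step is a lag plus an independent fair bit. It is at most $D+1$ and has mean at least $(D+1)/2$. By part 1 of Lemma 1, any $D$ consecutive terms of its renewal sequence $(\tilde u_k)$ sum to at most $4$. Since $\mathbb E\alpha_{0k}=\tilde u_k$, the first bound in (6) follows.

*Step 2) Two walks.* The quantity $\mathbb E[\alpha_{0k}\alpha_{0l}]$ is the probability that two walks, with common lags and independent coins, both visit $0$. Always advance the higher walk. Until they meet, the walks use distinct fresh lags and so behave independently. From their first meeting on, their common sites form a renewal process, whose renewal sequence we call $(y_m)$.

Let $\tilde\varphi(k,l)$ be the probability that the first meeting is at $0$. For $0<\rho<1$, define
$$\Phi=\sum_{\substack{k,l\ge0\\|k-l|<D}}\tilde\varphi(k,l)\rho^{\max\{k,l\}},\qquad G=\sum_{m\ge0}\tilde u_m^2\rho^m,\qquad Y=\sum_{m\ge0}y_m\rho^m.$$
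Decompose at the first meeting, for our two walks and for two fully independent walks. Summing over the same pairs $(k,l)$ gives
$$\sum\mathbb E[\alpha_{0k}\alpha_{0l}]\rho^{\max\{k,l\}}=\Phi Y,\qquad \sum\tilde u_k\tilde u_l\rho^{\max\{k,l\}}=\Phi G.\tag{11}$$

*Step 3) Showing that $Y\le4G$.* Start the walks at adjacent sites, and let $M$ be the distance from the higher site to their first meeting. Put $\psi=\mathbb E\rho^M$, with $\rho^\infty=0$.

From a common site, the walks move to adjacent sites with probability $1/2$. The generating function of the gap between common sites is therefore at most $(1+\psi)/2$. Hence $Y\le2/(1-\psi)$.

The first-meeting decomposition for independent walks from adjacent sites gives $\psi G=\sum_m\tilde u_m\tilde u_{m-1}\rho^m$, where $\tilde u_{-1}=0$. Consequently,
$$(1-\psi)G=\frac12\sum_{m\ge0}(\tilde u_m-\tilde u_{m-1})^2\rho^m+\frac{1-\rho}2G\ge\frac12,$$
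using only the term $m=0$. Thus $Y\le4G$.

*Step 4) Conclusion.* Take $\rho=1-1/(2q)$, so that $\rho^k\ge1/2$ for $k<q$. By Step 1,
$$\Phi G\le8\sum_k\tilde u_k\rho^k\le\frac{32}{1-\rho^D}\le\frac{128q}D.$$
By (11), the second expectation in (6) is at most $2\Phi Y\le8\Phi G\lesssim q/D$. ∎

## 6. Conclusion

The cost of asynchrony in SYNTHESIS depends on how quickly the lineages of its estimates merge. We determined this cost for i.i.d., private and worst-case schedules, and showed that a second anchor removes the penalty under i.i.d. delays.

Our lower bounds concern SYNTHESIS with constant parameters and the mean-square criterion of [1]. They do not apply to all asynchronous algorithms. The exact rate remains open for delay laws whose mean is far below their maximum, for delay-adaptive step-sizes, and within the gap in part 3 of Theorem 3.

## Appendix A. Proof of Lemma 1

We use a basic property of renewal sequences: any $m$ consecutive terms sum to at most the sum of the first $m$ terms. To see this, restart the process at its first point in the interval. The property applies to $(u_k)$. It also applies to $(u_k^2)$, which is the renewal sequence of the common points of two independent copies.

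*Part 1.* We have $U_n=\mathbb E\min\{m:\Lambda_m\ge n\}$. The stopped sum lies in $[n,n+D)$. Wald's identity gives $n/D\le U_n\le2(n+D)/D\le4n/D$. In particular, $U_D\le4$.

*Part 2.* We have $U_n^2/n\le G_n\le U_n$, so $1\le W(n)\le n/U_n\le D$. Also $G_m\le G_n\le2(n/m)G_m$. Combining these inequalities with part 1 gives the two comparisons.

*Parts 3 and 4.* Truncation at the root does not affect the descendants of $j\ge1$. We may therefore work on $\mathbb Z$ and translate $j$ to $0$.

Let $\varphi(k,l)$ be the probability that the most recent common ancestor of $k$ and $l$ is $0$. Reveal the two ancestral lines by always advancing the higher one. Until they meet, they use distinct independent lags. Hence $\varphi(k,l)$ is also the probability that two independent backward renewal processes from $k$ and $l$ first meet at $0$.

After a first meeting at $m$, the merged line reaches $0$ with probability $u_m$. Two independent lines both reach it with probability $u_m^2$. Thus
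$$\mathbb P(0\preceq k,\ 0\preceq l)=\sum_{m=0}^{\min\{k,l\}}\varphi(k-m,l-m)u_m,$$
$$u_ku_l=\sum_{m=0}^{\min\{k,l\}}\varphi(k-m,l-m)u_m^2.$$

For $\delta\in\{D,\infty\}$, consider the pairs $0\le k,l<n$ with $|k-l|<\delta$. Let $\Phi_\delta(n)$, $P_\delta(n)$ and $I_\delta(n)$ be the sums over these pairs of $\varphi(k,l)$, $\mathbb P(0\preceq k,0\preceq l)$ and $u_ku_l$, respectively. Then $\Phi_\delta$ is nondecreasing, and
$$P_\delta(n)=\sum_{m<n}u_m\Phi_\delta(n-m),\qquad I_\delta(n)=\sum_{m<n}u_m^2\Phi_\delta(n-m).$$

For part 3, part 1 gives
$$G_n\Phi_D(n)\le I_D(2n)\le8U_{2n}\le16U_n.$$
Therefore $P_D(n)\le U_n\Phi_D(n)\le64(n/D)W(n)$.

For part 4, we have $U_n^2=I_\infty(n)\le G_n\Phi_\infty(n)$. Therefore
$$P_\infty(2n)\ge U_n\Phi_\infty(n)\ge U_n^2W(n)\ge(n/D)^2W(n).\qquad∎$$

## Appendix B. Proof of Lemma 2

Fix an epoch with $n\le q$ updates, where $n$ is a multiple of $D$. Let $\mathbb E'$ denote expectation given the whole schedule. Put $g_k=\nabla f(\hat x_k)$ and $z_k=(\omega\Pi_k-I)v_k$, so that
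$$x_{k+1}=x_k-h(g_k+e_k+z_k).$$
Under $\mathbb E'$, both $(\xi_k)$ and $(z_k)$ are martingale difference sequences. Moreover, $\mathbb E'\|z_k\|^2=(\omega-1)\mathbb E'\|v_k\|^2$, and
$$s_j:=\mathbb E'\|\xi_j\|^2\le\frac{L^2}b\max_{p\text{ a parent of }j}\mathbb E'\|\hat x_j-\hat x_p\|^2.\tag{12}$$
For TWIN, (12) also uses convexity of the squared norm.

*Step 1) Displacements within three blocks.* Define
$$Y_t=\mathbb E'\Big\|\sum_{k\in B_t}e_k\Big\|^2=\sum_js_j\Big(\sum_{k\in B_t}\alpha_{jk}\Big)^2.$$
Since $\alpha_{jk}\ge0$, the quantity $Y_t$ also bounds $\mathbb E'\|\sum_{k\in I}e_k\|^2$ for every $I\subseteq B_t$.

Let $Q_t$ be the maximum of $h^{-2}\mathbb E'\|x_r-x_{r'}\|^2$ over $r,r'\in[(t-2)D,(t+1)D]\cap[0,n]$. With sums taken over the epoch, set
$$A=\sum_k\mathbb E\|g_k\|^2,\quad Z=\sum_k\mathbb E\|e_k\|^2,\quad Y=\sum_t\mathbb EY_t,\quad Q=\sum_t\mathbb EQ_t.$$
Split each displacement into its $g$, $e$ and $z$ parts. Bound them by Cauchy–Schwarz, the quantities $Y_t$, and orthogonality, respectively. Each block is used for at most three values of $t$, so
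$$Q\le27DA+27Y+18\omega(A+Z).\tag{13}$$

*Step 2) Absorbing the errors.* Put $\kappa=h^2L^2q(w+\omega)/b$, which is at most $c^2$. We claim that, for small $c$,
$$Q\lesssim(D+\omega)A,\qquad Y\lesssim\kappa DA.\tag{14}$$

Assume (B). For $j\in B_t$, all iterates in (12) have indices in the range defining $Q_t$. Hence $\sum_j\mathbb Es_j\le h^2L^2DQ/b$.

The variable $s_j$ depends only on lags up to update $j$, including those of earlier epochs. The weights $(\alpha_{jk})_k$ depend only on later lags, so they are independent of $s_j$. By (6) and $\alpha_{jk}^2\le\alpha_{jk}$,
$$Y\lesssim\frac{h^2L^2qw}bQ,\qquad Z\lesssim\frac{h^2L^2q}bQ.$$
Thus $Y+\omega Z\lesssim\kappa Q$, which can be absorbed into the left side of (13). This gives the first claim. The second follows from $w(D+\omega)\le D(w+\omega)$.

Assume (A). Along an ancestral line, the differences $\hat x_j-\hat x_{\pi(j)}$ are sums of steps over disjoint intervals $I$ of length at most $D$. Each has conditional second moment at most $2h^2(D+\omega)\sum_{i\in I}\mathbb E'\|v_i\|^2$.

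Summing (12) along the line of $k$, and then over $k$, gives $Z\le4\kappa(A+Z)$. Hence $Z\lesssim\kappa A$. Since $Y\le DZ$, (13) again yields (14).

*Step 3) Descent over a block.* Put $y=x_{tD}$. Polarization for the $g_k$ and Young's inequality for the sum of the $e_k$ give
$$-\Big\langle\nabla f(y),\sum_{k\in B_t}(g_k+e_k)\Big\rangle\le-\frac12\sum_{k\in B_t}\|g_k\|^2+\frac12\sum_{k\in B_t}\|g_k-\nabla f(y)\|^2+\frac1{2D}\Big\|\sum_{k\in B_t}e_k\Big\|^2.$$
Also, $\mathbb E'\langle\nabla f(y),z_k\rangle=0$ for $k\in B_t$. Apply smoothness between $x_{tD}$ and $x_{(t+1)D}$, and sum over $t$:
$$\mathbb Ef(x_n)\le\mathbb Ef(x_0)-\frac h2\Big[A-(Dh^2L^2+hL)Q-\frac YD\Big].$$
By (7) and (14), the bracket is at least $A/2$ for small $c$. Similarly,
$$\sum_{k<n}\mathbb E\|\nabla f(x_k)\|^2\le2A+2Dh^2L^2Q\le3A.$$
Summing over epochs gives $\mathcal E\le12F/(hK)$. ∎

## Appendix C. Proofs of Lemma 3 and Proposition 1

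Fix $a>0$ and indices $0\le r(k)\le k$. Define $\Gamma(k,i)=0$ for $k<i$, $\Gamma(i,i)=1$, and
$$\Gamma(k+1,i)=\Gamma(k,i)-a\Gamma(r(k),i)\qquad(k\ge i).$$
As long as all earlier values lie in $[0,1]$, each step subtracts a number in $[0,a]$. By induction,
$$\tfrac12\le\Gamma(k,i)\le1\qquad\text{for }i\le k\le i+\tfrac1{2a}.\tag{15}$$
Below, $r(k)$ is the index of the iterate $\hat x_k$.

### C.1 Parts (a) and (b)

Take $f_i(x)=\lambda\|x\|^2/2$ for all $i$, with $\|x_0\|^2=2F/\lambda$, and put $a=h\lambda$. Then $v_k=\lambda\hat x_k$ and $\|\nabla f(x_0)\|^2=2\lambda F$. With indices running across epochs, $\mathbb E'x_k=\Gamma(k,0)x_0$.

*Part (a).* Choose $\lambda=\min\{L,1/(2hK)\}$. By (15) and Jensen's inequality, $\mathcal E\ge\lambda F/2$.

*Part (b), the $\omega$ term.* Choose $\lambda=L$. For $k\le\omega/2$, a given coordinate is untouched by the first $k$ updates with probability at least $1/2$. Hence $\mathcal E\gtrsim LF\min\{\omega,K\}/K$.

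*Part (b), the $D$ term.* Choose $\lambda\in\{L,L/4\}$ with $|1-a|\ge1/2$. Write $\mathbb Ex_k=m_kx_0$, so that $m_0=1$ and $|m_1|\ge1/2$. Put $M=\lfloor\min\{D,n\}/4\rfloor$. It suffices to show that $\sum_{k<n}m_k^2\gtrsim M+1$.

If $aM\le24$, this follows from (15). Assume that $aM>24$.

The mean-lag condition gives $\mathbb P(\ell_k\ge D/4)\ge1/3$. Hence $\mathbb P(\pi(k)=0)\ge1/3$ for $1\le k\le M$. Each lag is independent of the preceding iterates, so for $t\le M$,
$$m_{t+1}-m_1=-am_1\sum_{k=1}^t\mathbb P(\pi(k)=0)-a\sum_{j=2}^tm_j\sum_{k=j}^t\mathbb P(\ell_k=k-j+1).$$
The last inner sum is at most $1$ for an i.i.d. schedule and is $0$ in the deterministic case. With $X=\sum_{j\le M+1}|m_j|$, it follows that
$$\frac t3|m_1|\le\frac{|m_1|+|m_{t+1}|}a+X.$$
Choose an integer $t\in[M/2,M]$ with $|m_{t+1}|\le2X/M$. Since $1/a<M/24$, we obtain $M|m_1|/8\le13X/12$. Thus $X\gtrsim M$. Cauchy–Schwarz and $M+1<n$ finish the proof.

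### C.2 Part (c)

*Step 1) The instance.* Choose $\beta_i\in\{-1,0,1\}$ with sum zero and at most one zero entry. Set
$$\mu=\frac1{2hn}\le\frac L2,\qquad f_i(x)=\frac12\Big(\mu+\frac L2\beta_i\Big)\|x\|^2 .$$
The components are $L$-smooth and $f=\mu\|x\|^2/2$. Start on the first coordinate axis at distance $\sqrt{2F/\mu}$ from the origin. The run stays on that axis, and we rescale it so that $x_0=1$.

Put $\chi_k=\frac L{2b}\sum_{i\in S_k}\beta_i$ and $\theta_k=\omega(\Pi_k)_{11}-1$. These variables are independent and centered. We have $\mathbb E\theta_k^2=\omega-1$ and, since $b\le N/2$, $\mathbb E\chi_k^2\ge L^2/(16b)$.

With $X_j=\hat x_j-\hat x_{\pi(j)}$, the first epoch reads
$$v_k=\mu\hat x_k+\sum_{j=1}^k\alpha_{jk}\chi_jX_j,\qquad x_{k+1}=x_k-h(1+\theta_k)v_k.$$
Given the schedule, induction shows that $x_t$ is a multilinear polynomial in the $\chi_k$ and $\theta_k$. Distinct monomials are orthogonal. We may therefore bound $\mathbb E'x_t^2$ from below by keeping any subset of them.

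*Step 2) The retained coefficients.* Let $a=h\mu=1/(2n)$, so that (15) applies throughout the epoch. Fix $2D<j<t\le n$. Let $I_j=(\pi(\pi(j)),\pi(j)]$, an interval of $\ell'=\ell_{\pi(j)}$ integers.

Set all $\chi_k=0$, and set $\theta_k=0$ for $k\ge j$. Differentiating the recursion gives
$$\frac{\partial x_t}{\partial\chi_j}=-hX_j\sum_{k<t}\alpha_{jk}\Gamma(t,k+1).$$
By (15), the sum is at least $T_j(t)/2$. When all variables vanish,
$$X_j=-a\sum_{i\in I_j}\Gamma(r(i),0),\qquad \frac{\partial X_j}{\partial\theta_i}=-a\,\Gamma(r(i),0)\,\Gamma(\pi(j)+1,i+1)\quad(i\in I_j).$$
So the coefficient of $\chi_j$ has magnitude at least $ha\ell'T_j(t)/4$. For each $i\in I_j$, the coefficient of $\chi_j\theta_i$ has magnitude at least $haT_j(t)/8$. Consequently,
$$\mathbb E'x_t^2\gtrsim\frac{h^2L^2}{bn^2}\sum_{2D<j<t}T_j(t)^2\,\ell_{\pi(j)}\big(\ell_{\pi(j)}+\omega-1\big).$$

*Step 3) Averaging over the schedule.* The variable $T_j(t)$ depends only on lags after $j$, so it is independent of $\ell_{\pi(j)}$. The latter has mean at least $D/2$, because $\pi(j)$ is independent of the lags before $j$. Jensen's inequality and the hypothesis on $H$ give
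$$\mathbb Ex_t^2\gtrsim\frac{h^2L^2D(D+\omega)}{bn^2}\,\mathbb EH(t)\gtrsim\frac{h^2L^2nw(1+\omega/D)}b\qquad(n/2\le t\le n).\tag{16}$$
Multiply by $2\mu F=F/(hn)$ to undo the rescaling. Summing over $n/2\le t<n$ and dividing by $K$ proves (c). ∎

### C.3 Proof of Proposition 1

*Case 1.* Since $W(q)\le q$, the hypothesis implies $hqL\ge1$. Apply (16) with $t=n=q$ and $w=W(q)$, as justified in the proof of Theorem 1. For large $C$, one epoch multiplies the second moment by at least $2$. The epochs act by independent, identically distributed scalar multipliers, which proves the claim.

*Case 2.* Use the identical quadratics of Section C.1. One epoch multiplies the mean by $p(h\lambda)$, where $p$ is a polynomial. Since all lags are at least $D/2$, induction shows that $\Gamma(k,0)$ has degree at most $2+2k/D$ in $a$. Hence $\deg p\le3q/D$.

Put $A=hL$. At $a=-A$, the sequence $\Gamma(k,0)$ is nondecreasing and grows by a factor of at least $1+AD$ in every $2D$ steps. Thus
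$$p(-A)\ge(1+AD)^{q/(4D)}.$$
By the extremal property of Chebyshev polynomials, a degree-$m$ polynomial bounded by $1$ on $[0,A]$ has absolute value at most $(3+\sqrt8)^m\le6^m$ at $-A$. If $AD>6^{12}$, some $\lambda\in(0,L]$ must therefore satisfy $|p(h\lambda)|>1$. The mean then grows geometrically, and so does the second moment. ∎

## Appendix D. Proof of Theorem 2

Put $\gamma=q/D\ge1$. Since $U_q\asymp\gamma$, (4) is equivalent to
$$G_q\asymp1+\frac\gamma{1+\sigma\sqrt\gamma}+\frac\gamma D.\tag{17}$$

*Step 1) The lower bound in (17), for every law.* We have $G_q\ge1$ and $G_q\ge U_q^2/q\ge\gamma/D$.

For each integer $0\le m<\gamma$, the sum $\Lambda_m$ is less than $q$. By Chebyshev's inequality, it lies within $2\sigma\sqrt\gamma$ of its mean with probability at least $3/4$. Hence a set of at most $\lceil\gamma\rceil(1+4\sigma\sqrt\gamma)$ integers in $[0,q)$ carries $u$-mass at least $3\lceil\gamma\rceil/4$. Cauchy–Schwarz gives $G_q\gtrsim\gamma/(1+\sigma\sqrt\gamma)$.

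*Step 2) A standard pointwise estimate.* A log-concave mass function $p$ with mean $\bar n$ and standard deviation $s$ satisfies
$$p(n)\lesssim\frac1{1+s}\exp\Big(-c_1\frac{|n-\bar n|}{1+s}\Big)\tag{18}$$
for an absolute constant $c_1>0$.

To verify this, let $M=p(n_*)$ be its maximum and put $r=\lceil2/M\rceil$. Unimodality gives $p(n_*\pm r)\le M/2$. Log-concavity then gives $p(n_*+j)\le M2^{-\lfloor|j|/r\rfloor}$. Thus $s\lesssim r$ and $|\bar n-n_*|\lesssim r$. Conversely, Chebyshev's inequality gives $M(1+4s)\ge3/4$. So $r\asymp1+s$, which proves (18).

*Step 3) The upper bound in (17).* A convolution of log-concave mass functions is log-concave [15]. Hence (18) applies to $\Lambda_m$, with standard deviation $\sigma\sqrt m$.

Fix $n\ge D$ and put $s_*=1+\sigma\sqrt{n/D}$. Only terms with $m\ge n/D$ contribute to $u_n$. We split them into two ranges.

- For $n/D\le m\le4n/D$, the scales $1+\sigma\sqrt m$ lie in $[s_*,2s_*]$, and consecutive means are at least $D/2$ apart. These terms sum to $O(1/s_*+1/D)$.
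- For $m>4n/D$, we have $\mathbb E\Lambda_m-n\ge mD/4$ and $s_*\le1+\sigma\sqrt m\le2D\sqrt m$. These terms sum to at most a constant times $s_*^{-1}\sum_me^{-c_1\sqrt m/8}$, which is $O(1/s_*)$.

Each block has $u$-mass at most $4$. Therefore
$$G_q\lesssim1+\sum_{1\le t\le\gamma}\Big(\frac1{1+\sigma\sqrt t}+\frac1D\Big)\lesssim1+\frac\gamma{1+\sigma\sqrt\gamma}+\frac\gamma D.$$
This proves (17) and (4).

*Step 4) Optimizing the epoch length.* Insert (4) into (3). Up to constants, we must minimize the smallest of
$$\frac N\gamma+\sqrt{N\gamma},\qquad \frac N\gamma+\sqrt N+\sqrt{N\sigma}\,\gamma^{1/4},\qquad \frac N\gamma+\sqrt{ND}$$
over $1\le\gamma\le N/D$.

The first two expressions balance at $\gamma=N^{1/3}$ and $\gamma=(N/\sigma)^{2/5}$, the latter being infinite when $\sigma=0$. Both values are at least $1$, and we cap them at $N/D$. The third expression is minimized at $N/D$. The three minima have orders
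$$D+N^{2/3},\qquad D+\sqrt N+N^{3/5}\sigma^{2/5},\qquad D+\sqrt{ND}.$$
Taking the smallest gives (5). Step 1 did not use log-concavity, so the upper bounds in (4) and (5) hold for every i.i.d. schedule. ∎
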